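# Long-Range Interaction of Conflict Zones in a Corridor of Connected and Automated Vehicles under Speed and Rear-End Safety Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected and automated vehicles (CAVs) in a corridor are often coordinated one conflict zone at a time, although seeing further ahead can save energy. In this paper, we determine how fast the remaining loss can vanish as the preview grows. We consider a single lane with contiguous control zones and prescribed crossing times. We compare the control effort of a policy that sees $k$ zone-traversal times ahead with that of the joint optimum. We construct traffic in which the speed limit and the rear-end safety constraint carry a small change of one crossing time, almost undiminished, through arbitrarily many zones. As a result, every policy has worst-case ratio at least $1+c/k^2$. For large $k$, a decentralized policy attains $1+C/k^2$ for any number of CAVs and zones, provided that traversal times are bounded above and below and that tightening the constraints by a fixed margin raises the optimal effort by a bounded factor. Without acceleration limits the lower bound persists, but if either the speed limits or the rear-end constraint is also removed, the ratio drops to at most $1+Ce^{-ck}$.

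## 1 Introduction

Communication allows CAVs to agree in advance on when each of them will cross a conflict zone, and to reach it without stopping. Dresner and Stone (2004) proposed reservations for this purpose. Malikopoulos et al. (2018) combined crossing times with trajectories that minimize the $L^2$-norm of the acceleration. Mahbub et al. (2020) applied this framework to a corridor, zone by zone, and included the rear-end safety constraint. They noted that the communication range can be extended, and named the neglected interaction of the conflict zones as a limitation. Chalaki and Malikopoulos (2022) accounted for this interaction by fixing all crossing times of a CAV when it enters. These papers do not bound the loss caused by a limited range.

General theory suggests that a short range should suffice. Without inequality constraints, the optimal trajectory is a cubic spline, and the influence of a data point decays exponentially; see Demko et al. (1984). Shin et al. (2022) proved exponential decay of sensitivity for graph-structured programs under uniform regularity conditions. Lin et al. (2021) showed that predictive control of unconstrained linear systems with strongly convex costs is optimal up to a factor exponentially close to one. Constraints can interfere with such results: Lin et al. (2022, Appendix I) gave a scalar inventory problem in which a chain of active constraints prevents exponential decay. That example is the closest precedent for our construction. In a corridor, however, the crossing times pin every CAV once per zone, so a constrained arc of a single CAV cannot carry a displacement past a conflict zone.

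In this paper, we show that the CAVs can nevertheless hand a displacement to one another. Our contributions are the following.

1. No policy with a preview of $k$ traversal times, centralized or not, has a worst-case effort ratio below $1+c/k^2$ (Theorem 1).
2. Under a margin assumption, which the lower-bound example satisfies, a decentralized policy attains this rate with speed, control, and rear-end constraints all enforced (Theorem 2).
3. Without control limits, each of the two kinds of state constraint alone permits an exponentially small loss (Theorem 3).

Thus the slow rate comes from the two state constraints acting together. To our knowledge, these are the first matching bounds on what can be gained by accounting for the interaction of conflict zones.

Section 2 gives the model. Section 3 presents the construction and the policies, and Section 4 discusses their scope.

## 2 Problem Formulation

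We consider a single lane with entry $x_0$ and conflict zones at $x_1<\dots<x_m$. The segment $[x_{z-1},x_z]$ is control zone $z$. The CAVs are numbered $1,\dots,n$ from the front. A *schedule* specifies, for each CAV $i$, an entry speed $v_i^0$ and crossing times $t_i^0<\dots<t_i^m$. We treat the schedule as data supplied by an upper level that handles the cross traffic.

### 2.1 Vehicle Model, Constraints, and Assumptions

A *plan* $p$ consists of trajectories $p_i\in H^2[t_i^0,t_i^m]$ with
$$\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad p_i(t_i^z)=x_z,\qquad v_i(t_i^0)=v_i^0 .$$
It is *feasible* if
$$v_{\min}\le v_i\le v_{\max},\tag{1}$$
$$u_{\min}\le u_i\le u_{\max},\tag{2}$$
$$p_i-p_{i+1}\ge\delta\quad\text{while both CAVs are in the corridor.}\tag{3}$$
Here $0\le v_{\min}<v_{\max}$, $\delta>0$, and $u_{\min}<0<u_{\max}$. The control limits may be infinite.

A *passage* $\alpha=(i,z)$ has time interval $I_\alpha=[t_i^{z-1},t_i^z]$ and starting time $t_\alpha=t_i^{z-1}$. The *effort* is
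$$J(p)=\sum_\alpha J_\alpha(p),\qquad J_\alpha(p)=\frac12\int_{I_\alpha}\ddot p_i^{\,2}\,dt .$$
We use the same notation for differences of plans. The minimum effort of a feasible plan is $J^*$.

The *tightened constraints* with margin $\sigma>0$ move each limit in (1) and (2) inward by $\sigma$, replace $\delta$ by $\delta+\sigma$, and require $|u_i|\le1/\sigma$. Their minimum effort is $J^*_\sigma$.

**Assumption 1.** Every vehicle is a CAV and travels the whole corridor. The control zones are contiguous, and the conflict zones are points.

**Assumption 2.** Every passage has duration in $[h_0,h]$, where $0<h_0<h$.

**Assumption 3.** The tightened constraints are feasible, and $J^*_\sigma\le KJ^*$.

The first assumption corresponds to extending the control zones of Mahbub et al. (2020) until they meet. The second makes $h$ a natural unit of preview. The third says that a fixed safety margin is affordable. It is needed only for Theorem 2, and Proposition 2 shows that some condition of this kind is necessary.

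### 2.2 Policies with limited preview

**Definition 1.** A *policy with preview $k$* assigns a plan to each schedule so that, for every $t$, the motion up to time $t$ depends only on the geometry, the crossing times up to $t+kh$, and the entry speeds of the CAVs that enter by then.

Such a policy knows at least the next $k$ crossing times of every CAV in the corridor. Zone-by-zone planning has preview 1.

**Definition 2.** $\Gamma_k$ is the infimum of the numbers $\gamma$ for which some policy with preview $k$ is feasible and has effort at most $\gamma J^*$ on every corridor and schedule satisfying Assumptions 1–3.

Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $k$, $n$, $m$, or the schedule.

## 3 Analytical Results

### 3.1 Speed limit and rear-end safety constraint are both active

In this subsection only, we number the CAVs from the rear, so CAV $j+1$ is immediately ahead of CAV $j$. Each CAV will travel at the speed limit in one zone. At the end of that arc it is at distance $\delta$ from the CAV ahead, whose own arc begins at that moment in the next zone.

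Write $V=v_{\max}$ and suppose $h>\delta/V$. Fix $L$ with $\max\{\delta,h_0V\}<L<hV$, and put $\tau=(L-\delta)/V$. For small $\eta>0$, the implicit function theorem gives $a$ near $\delta/(2V)$ and $b$ near $L/V$ with
$$2Va-2\eta a^3=\delta,\qquad Vb-\eta(3a^2b+2ab^2)=L .$$
Define $Y\in C^2(\mathbb R)$ by $Y=0$ on $[0,\tau]$, by the symmetry $Y(\tau-s)=-Y(s)$, and by
$$Y'''=\begin{cases}6\eta&\text{on }(\tau,\tau+a),\\ -6\eta a/b&\text{on }(\tau+a,\tau+a+b),\\ 0&\text{on }(\tau+a+b,\infty).\end{cases}$$
Then $Y'>0$ outside $[0,\tau]$, and $Y''=0$ outside $[-a-b,\tau+a+b]$. Moreover, $Y'\le3\eta a(a+b)$ and $|Y''|\le6\eta a$. By the choice of $a$ and $b$,
$$Vs-Y(s)+\delta/2=-L,\ 0,\ L,\ 2L\quad\text{at}\quad s=-a-b,\ -a,\ \tau+a,\ \tau+a+b,\tag{4}$$
respectively.

Take $n\ge2$, $m=n+1$, and $x_z=zL$. We describe any plan by its *lags* $y_j$, defined through
$$p_j(t)=Vt+(j+\tfrac12)\delta-y_j(t-j\tau).$$
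With $s=t-j\tau$, this reads $p_j=jL+Vs-y_j(s)+\delta/2$. The upper speed limit and the rear-end constraint become
$$y_j'\ge0,\qquad y_{j+1}(s)\le y_j(s+\tau).\tag{5}$$

The *reference plan* is $\bar y_j=Y$ for $j<n$ and $\bar y_n(s)=Y(\min\{s,0\})$. It satisfies (5). We fix $\eta$ so small that it satisfies all other limits strictly and that all its passage durations, which tend to $L/V$, lie in $(h_0,h)$.

Let $\mathcal T_0$ be the schedule of the reference plan. For small $\xi\ge0$, let $\mathcal T_\xi$ be the same schedule with one change: the front CAV leaves the corridor $\xi/V$ later. In terms of lags, its exit condition is
$$y_n(s_\xi)=\xi,\qquad s_\xi=\tau+(\delta/2+\xi)/V .$$
Write $\bar J$ for the effort of the reference plan and $J_Y=\frac12\int Y''^2$. Then $(n-1)J_Y\le\bar J\le nJ_Y$.

**Lemma 1.** *Let $p$ be feasible for $\mathcal T_\xi$, and let $e_j=y_j-\bar y_j$. For every $l\in\{1,\dots,n\}$,*
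$$J(p)\ge\bar J+J(e)-6\eta\,y_l(0).\tag{6}$$

**PROOF.** The function $\bar y_j''$ is continuous and vanishes at the entry and exit of CAV $j$. Hence $\int\bar y_j''e_j''=-\int\bar y_j'''e_j'$.

By (4), $\bar y_j'''$ is constant on each passage other than the one containing $s=0$. Since $e_j$ vanishes at the ends of those passages, they contribute nothing. On the remaining passage, $\bar y_j'''$ equals $6\eta$ on $(-a,0)$, and also on $(\tau,\tau+a)$ if $j<n$. It is zero elsewhere on that passage. Expanding the square gives
$$J(p)=\bar J+J(e)+6\eta\Big[\sum_{j<n}\big(y_j(\tau)-y_j(0)\big)-y_n(0)\Big].\tag{7}$$
For $j<l$, the speed limit gives $y_j(\tau)\ge y_j(0)$. For $j\ge l$, the rear-end constraint gives $y_j(\tau)\ge y_{j+1}(0)$. The bracket is therefore at least $-y_l(0)$. ∎

Fix a smooth function $\beta$ with compact support in $(-a,\tau+a)$ that equals 1 on a neighborhood of $[0,\tau]$.

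**Proposition 1.** *The reference plan is optimal for $\mathcal T_0$. There is $c_1>0$ such that, for $0<\xi\le c_1/n$, the optimal plan for $\mathcal T_\xi$ satisfies*
$$J^*\le\bar J-5\eta\xi\qquad\text{and}\qquad y_l(0)\ge\tfrac56\,\xi\quad\text{for every }l.\tag{8}$$

**PROOF.** For $\mathcal T_0$, we have $y_n(0)\le y_n(s_0)=0$. Thus (6) with $l=n$ gives
$$J(p)\ge\bar J+J(e),\tag{9}$$
which proves the first claim.

On the support of $\beta'$, the slope $Y'$ is bounded away from zero. Hence $Y_\xi=Y+\xi\beta$ is nondecreasing for small $\xi$. Take $y_j=Y_\xi$ for $j<n$ and $y_n(s)=Y_\xi(\min\{s,0\})$. This plan meets $\mathcal T_\xi$. It satisfies (5) by monotonicity, and it satisfies the other limits when $\xi$ is small. By (7), its effort is at most
$$\bar J+\tfrac12n\xi^2\int\beta''^2-6\eta\xi .$$
For small $c_1$, this is at most $\bar J-5\eta\xi$. Applying (6) to the optimal plan gives the bound on $y_l(0)$. ∎

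Thus a delay that sets the front CAV back by $\xi$ in the last zone sets the rearmost CAV back by at least $5\xi/6$ in the second zone. No exponential sensitivity bound can hold with constants independent of the size of the corridor.

**Lemma 2.** *There are $\sigma,K,\xi_0>0$, independent of $n$, such that $\mathcal T_\xi$ satisfies Assumptions 2 and 3 for $0\le\xi\le\xi_0$.*

**PROOF.** Assumption 2 holds for small $\xi_0$. Fix a small $\varepsilon>0$ and set
$$\tilde Y(s)=Y(s)+\varepsilon(s-\tau/2)\beta(s).$$
Then $\tilde Y'\ge\varepsilon$ everywhere, and $\tilde Y(\tau)=-\tilde Y(0)=\varepsilon\tau/2$. Let $\xi_0\le\varepsilon\tau/4$.

Take $y_j=\tilde Y$ for $j<n$, and $y_n=\tilde Y$ for $s\le0$. On $[0,\tau/2]$, let $y_n'$ decrease linearly from $\varepsilon$ to
$$\varepsilon'=\frac{\varepsilon\tau/4+\xi}{s_\xi-\tau/4},$$
and keep it constant afterwards. Then $y_n(s_\xi)=\xi$, so this plan meets $\mathcal T_\xi$.

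All lags have slope bounded away from zero. The slack $y_j(s+\tau)-y_{j+1}(s)$ is at least $\varepsilon\tau$, except when $j+1=n$ and $s\ge0$. In that case it is at least $\varepsilon\tau/2-\xi\ge\varepsilon\tau/4$. The other limits keep a positive margin for small $\varepsilon$, and the accelerations are bounded. Hence $J^*_\sigma\le Cn$ for a fixed $\sigma>0$.

Finally, (6) with $l=n$ and $y_n(0)\le\xi$ gives $J^*\ge\bar J-6\eta\xi$. This is at least $nJ_Y/4$ for small $\xi_0$. ∎

**Theorem 1.** *Suppose $h>\delta/v_{\max}$. There are $\sigma,K,c>0$ such that, for every $k\ge1$, there are two schedules with the following properties. They satisfy Assumptions 1–3, involve $O(k)$ CAVs and zones, and differ in a single crossing time. Every policy with preview $k$ that is feasible on both has*
$$J\ge(1+c/k^2)\,J^*$$
*on at least one of them. The control limits may be finite or infinite.*

**PROOF.** Let $N=\lceil kh/\tau\rceil$, $n=2N$, and $\xi=c_1/n$, where we may assume $c_1\le\xi_0$. The schedules $\mathcal T_0$ and $\mathcal T_\xi$ differ only in a time later than $n\tau\ge N\tau+kh$. The policy therefore acts identically on them up to time $N\tau$. In particular, it produces the same values $y_1(0),\dots,y_N(0)$. There are two cases.

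*Case 1:* $y_l(0)\le\xi/2$ for some $l\le N$. On $\mathcal T_\xi$, (6) and (8) give
$$J-J^*\ge-3\eta\xi+5\eta\xi=2\eta c_1/n .$$

*Case 2:* $y_l(0)>\xi/2$ for all $l\le N$. On $\mathcal T_0$, the function $e_l$ vanishes at both ends of the passage $\alpha$ containing $s=0$. Hence $y_l(0)^2=e_l(0)^2\le2h^3J_\alpha(e)$, and (9) gives
$$J-J^*\ge\frac{N\xi^2}{8h^3}=\frac{c_1^2}{16h^3n}.$$

For both schedules, $J^*\le nJ_Y$. Since $n\le Ck$, the result follows. ∎

Randomization does not help. The same two cases, applied to the expectations of $y_l(0)$, bound the expected effort.

### 3.2 A decentralized policy with the matching rate

We now return to numbering from the front and take $h$ as the unit of time. The policy blends the solutions of overlapping local problems and then repairs the small constraint violations that blending causes.

Averaging overlapping horizons is due to Lin et al. (2012), who obtained a ratio $1+O(1/k)$ for problems with switching costs. Our squared-cosine weights are borrowed from the IMS localization formula; see Cycon et al. (1987). The second power of $k$ arises because the disagreement between local solutions, which causes the violations, also lowers the effort of their average.

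**Lemma 3.** *Under Assumptions 1 and 2, consider either the original or the tightened constraints. Suppose they are feasible, with minimum effort $J^\circ$. For every sufficiently large integer $r$, there are a plan $R$ and numbers $0\le d_\alpha\le C$ such that:*

1. *during passage $\alpha=(i,z)$, the speed and control limits of CAV $i$ and the gap between CAVs $i$ and $i+1$ are violated by at most $C\sqrt{d_\alpha}/r$;*
2. *$J(R)+\frac14\sum_\alpha d_\alpha\le(1+C/r^2)J^\circ$;*
3. *$d_\alpha$ and $R_i|_{I_\alpha}$ depend only on the data, up to time $t_\alpha+2r+3$, of the CAVs within $2r+2$ places of $i$.*

**PROOF.** *Weights.* Let $g(x)=r^{-1}\cos^2(\pi x/2r)$ for $|x|\le r$, and $g(x)=0$ otherwise. For $\omega=(l,j)\in\mathbb Z^2$, put
$$\varphi_\omega(x,t)=g(x-l)\,g(t-j).$$
These functions sum to one. Also, $\sqrt{\varphi_\omega}$ is $Cr^{-2}$-Lipschitz and $|\ddot\varphi_\omega|\le Cr^{-4}$.

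The *window* $\omega$ consists of the passages $\alpha=(i,z)$ with $|i-l|\le r+1$ and $|t_\alpha-j|\le r+1$. Each passage lies in at most $25r^2$ windows. For these windows, define
$$\psi_\omega^\alpha=\varphi_\omega(i,t_\alpha)+r^{-4},\qquad \Psi_\alpha=\sum_\omega\psi^\alpha_\omega\in[1,1+25r^{-2}],\qquad \lambda^\alpha_\omega=\psi^\alpha_\omega/\Psi_\alpha .$$

Let $t\in I_\alpha$ and $|x-i|\le1$. Then $\varphi_\omega(x,t)=0$ unless $\alpha$ lies in window $\omega$. If it does, the Lipschitz bound and $\sqrt{\psi^\alpha_\omega}\ge r^{-2}$ show that each of
$$\varphi_\omega(x,t)-\lambda^\alpha_\omega,\qquad \dot\varphi_\omega(x,t),\qquad \ddot\varphi_\omega(x,t)$$
has absolute value at most $Cr^{-2}\sqrt{\psi^\alpha_\omega}$. If $c_\omega$ denotes any one of these three families, then
$$\sum_\omega c_\omega^2/\lambda_\omega^\alpha\le C/r^2.\tag{10}$$

*Local problems.* Let $P^\omega$ minimize $\sum_\alpha\psi^\alpha_\omega J_\alpha$ over $H^2$ trajectories on the passages of window $\omega$. We impose all crossing times, entry speeds, and constraints that involve only those passages. The minimizer exists and is unique, because the problem is feasible and convex, and the objective is strictly convex and coercive on the feasible set. Define
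$$R_i(t)=\sum_\omega\varphi_\omega(i,t)P_i^\omega(t).$$
The $P_i^\omega$ agree at the crossing times, and the weights sum to one. Hence $R$ has the prescribed crossing times and entry speeds.

On $I_\alpha$, put
$$M=\sum_\omega\lambda^\alpha_\omega P_i^\omega,\qquad f_\omega=P_i^\omega-M,$$
$$D_\alpha=\sum_\omega\lambda^\alpha_\omega J_\alpha(f_\omega),\qquad d_\alpha=\sum_\omega\lambda^\alpha_\omega\sup|\dot f_\omega|^2 .$$
Property 3 follows from these definitions. Each $f_\omega$ vanishes at both ends of $I_\alpha$, so $\sup|f_\omega|\le\sup|\dot f_\omega|$ and $d_\alpha\le2D_\alpha$. The speed limits give $d_\alpha\le(v_{\max}-v_{\min})^2$.

*Violations.* Write $\varphi_\omega=\varphi_\omega(i,t)$ and $\varphi^+_\omega=\varphi_\omega(i+1,t)$. Then
$$\dot R_i=\sum\varphi_\omega\dot P_i^\omega+\sum\dot\varphi_\omega f_\omega,$$
$$\ddot R_i=\sum\varphi_\omega\ddot P_i^\omega+\sum(2\dot\varphi_\omega\dot f_\omega+\ddot\varphi_\omega f_\omega),$$
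$$R_i-R_{i+1}=\sum\varphi^+_\omega(P_i^\omega-P_{i+1}^\omega)+\sum(\varphi_\omega-\varphi^+_\omega)f_\omega .$$
In each line, the first sum is a convex combination of admissible values. By (10) and the Cauchy–Schwarz inequality, the second sum is at most $C\sqrt{d_\alpha}/r$ in absolute value. This proves property 1.

*Effort.* Let $D=\sum_\alpha D_\alpha$ and $J_M=\sum_\alpha J_\alpha(M)$. The global optimum is feasible in every window. Together with the variance identity, this gives
$$J_M+D=\sum_{\alpha,\omega}\lambda^\alpha_\omega J_\alpha(P^\omega)\le\sum_{\alpha,\omega}\psi^\alpha_\omega J_\alpha(P^\omega)\le(1+25r^{-2})J^\circ.\tag{11}$$
On $I_\alpha$, we have $R_i-M=\sum(\varphi_\omega-\lambda^\alpha_\omega)f_\omega$. Differentiating twice and using (10) yields $J_\alpha(R-M)\le CD_\alpha/r^2$. For large $r$, therefore,
$$J(R)\le\big(\sqrt{J_M}+C\sqrt D/r\big)^2\le(1+C/r^2)J_M+D/2 .$$
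Adding $D/2\ge\frac14\sum d_\alpha$ and applying (11) proves property 2. ∎

**Theorem 2.** *Under Assumptions 1–3, for all sufficiently large $k$, there is a feasible policy with preview $k$ whose effort satisfies*
$$J\le J^*+CJ^*_\sigma/k^2\le(1+CK/k^2)J^* .$$
*Each CAV computes its trajectory from the data of the CAVs within $k$ places of it. The constant $C$ and the threshold on $k$ depend only on $h_0$, $h$, $\sigma$, and $v_{\max}-v_{\min}$.*

**PROOF.** Let $r=\lfloor k/4\rfloor$. Lemma 3 gives $R$ and $d_\alpha$ for the original constraints. Let $S$ be the plan it gives for the tightened constraints. For large $r$, the plan $S$ satisfies (1)–(3) with margin $\sigma/2$, and
$$|\ddot S_i|\le C,\qquad J(S)\le2J^*_\sigma,\qquad J(R)\le2J^*_\sigma .$$
The difference $W=S-R$ vanishes at the crossing times and has bounded speed. Thus $|W_i|,|\dot W_i|\le C$ and $\sum_i\int(W_i^2+\dot W_i^2)\le CJ^*_\sigma$.

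The policy is
$$Z_i=R_i+\theta_iW_i,\qquad \theta_i(t)=\frac A{r^2}+\varepsilon\sum_{\alpha=(i',z)}d_\alpha\,\kappa(i-i')\,\kappa(t-t_\alpha),$$
where $\kappa(x)=\zeta(x/r)\operatorname{sech}(\mu x)$. Here $\zeta$ is a fixed smooth cutoff with values in $[0,1]$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $[-1,1]$. We will choose $\mu\le1$, then $\varepsilon\le1$, then $A\ge1$, and finally take $r$ large.

The plan $Z$ has the prescribed crossing times and entry speeds. The value $Z_i(t)$ uses data up to time $t+3r+3\le t+k$, from CAVs within $3r+2$ places.

*Bounds on $\theta$.* Each CAV starts at most $1+1/h_0$ passages per unit time, and $d_\alpha\le C$. Hence, with $C_\mu$ depending also on $\mu$,
$$\theta_i\le A/r^2+C_\mu\varepsilon\le1,\qquad\sum_i\int(\theta_i-A/r^2)\,dt\le C_\mu\varepsilon\sum_\alpha d_\alpha\tag{12}$$
for small $\varepsilon$ and large $r$.

Without the cutoff, $|\dot\theta_i|$, $|\ddot\theta_i|$, and $|\theta_{i+1}-\theta_i|$ would be at most $2\mu\theta_i$. The cutoff changes $\theta_i$ and its first two derivatives by at most $C_\mu e^{-\mu r/4}$, while $\theta_i\ge r^{-2}$. For large $r$, therefore,
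$$|\dot\theta_i|,\ |\ddot\theta_i|,\ |\theta_{i+1}-\theta_i|\le3\mu\theta_i.\tag{13}$$
During a passage $\alpha$ of CAV $i$, we also have
$$\theta_i\ge A/r^2+\varepsilon d_\alpha/2\ge\sqrt{2A\varepsilon d_\alpha}\,/r.\tag{14}$$

*Feasibility.* We have
$$\dot Z_i=(1-\theta_i)\dot R_i+\theta_i\dot S_i+\dot\theta_iW_i,$$
$$\ddot Z_i=(1-\theta_i)\ddot R_i+\theta_i\ddot S_i+2\dot\theta_i\dot W_i+\ddot\theta_iW_i,$$
$$Z_i-Z_{i+1}=(1-\theta_i)(R_i-R_{i+1})+\theta_i(S_i-S_{i+1})+(\theta_i-\theta_{i+1})W_{i+1}.$$
By (13) and Lemma 3, each constraint has slack at least
$$\theta_i\sigma/2-C\mu\theta_i-C\sqrt{d_\alpha}/r .$$
Choose $\mu$ so that $C\mu\le\sigma/4$. Whatever $\varepsilon$ is, (14) then makes the slack nonnegative once $A$ is large enough.

*Effort.* Write $\ddot Z_i=(1-\theta_i)\ddot R_i+\theta_iF_i$, where
$$F_i=\ddot S_i+(2\dot\theta_i\dot W_i+\ddot\theta_iW_i)/\theta_i .$$
By (13), $|F_i|\le C$ and $\sum_i\int F_i^2\le CJ^*_\sigma$. Convexity gives $\ddot Z_i^2\le\ddot R_i^2+\theta_iF_i^2$. By (12),
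$$J(Z)\le J(R)+CAJ^*_\sigma/r^2+C_\mu\varepsilon\sum_\alpha d_\alpha .$$
Choose $\varepsilon$ so that $C_\mu\varepsilon\le1/4$. Property 2 of Lemma 3 and $J^*\le J^*_\sigma$ complete the proof. ∎

Decreasing $\sigma$ or increasing $K$ only enlarges the class of schedules. Theorems 1 and 2 therefore give the following result.

**Corollary 1.** *Suppose $h>\delta/v_{\max}$. For every sufficiently small $\sigma$ and sufficiently large $K$, we have $\Gamma_k=1+\Theta(k^{-2})$ as $k\to\infty$.*

When the control limits are finite, Assumption 3 cannot simply be deleted.

**Proposition 2.** *Let $u_{\max}=-u_{\min}=U<\infty$, and let $h$ be sufficiently small. For every $k$, there are two feasible schedules for one CAV, with passage durations in $[h/4,h]$, such that no policy with preview $k$ is feasible on both.*

**PROOF.** Fix $v\in(v_{\min},v_{\max})$ and let $s=h/2$. The CAV enters at speed $v$. Its first passage has duration $2s$, and the next $2k$ passages have duration $s$. All of these have mean speed $v$. The last zone has length $vs$, and its duration is the root $s_\pm$ near $s$ of
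$$vs=(v\pm Us/2)s_\pm\pm Us_\pm^2/2 .$$

In a passage of duration $s'$, each end speed differs from the mean speed by at most $Us'/2$, with equality only if $u\equiv U$ or $u\equiv-U$. The last passage therefore forces an initial speed of at least $v+Us/2$ in one schedule, and of at most $v-Us/2$ in the other. Going backward, the control must alternate between $U$ and $-U$ over the $2k$ preceding passages. The first passage must then end at speed $v+Us/2$ in one schedule and $v-Us/2$ in the other.

Both speeds are attainable, using a control that varies linearly from $\mp U/2$ to $\pm U$ in the first passage. The speed limits hold for small $h$. At the end of the first passage, the policy cannot yet distinguish the two schedules. ∎

### 3.3 Only one kind of state constraint is imposed

Throughout this subsection, the control limits are removed, and so is either (1) or (3). We again take $h=1$. Neither $h_0$ nor Assumption 3 is needed.

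A plan *with horizon $T$* is defined up to time $T$ and meets the data and constraints up to that time. Let $B_j=[3j,3j+3]$.

**Lemma 4.** *Let $P,Q$ be feasible with horizon $T\ge3j+3$. Let $e=Q-P$, and let $E_j$ be the effort of $e$ on $B_j$. There is a function $G$, equal to $0$ before $B_j$ and to $e$ after $B_j$, such that $P+G$ and $Q-G$ are feasible and*
$$J(P+G)+J(Q-G)\le J(P)+J(Q)+C_0E_j,\tag{15}$$
*where $C_0$ is an absolute constant.*

**PROOF.** The left side of (15), minus $J(P)+J(Q)$, equals $\sum_i\int_{B_j}\ddot G_i(\ddot G_i-\ddot e_i)$. It therefore suffices to preserve feasibility and to bound the effort of $G$ on $B_j$ by $CE_j$.

*Case 1: only (3) is imposed.* Take $G_i=\chi e_i$, where $\chi$ rises smoothly from 0 to 1 on $[3j+1,3j+2]$. At each time, all CAVs use the same convex combination of $P$ and $Q$, so (3) is preserved. Every passage that meets this interval lies in $B_j$, and $e_i$ vanishes at its ends. On such a passage, $|e_i|$ and $|\dot e_i|$ are bounded by the $L^2$-norm of $\ddot e_i$. This gives the required bound.

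*Case 2: only (1) is imposed.* The CAVs are independent. Set $G_i=0$ for those that leave before time $3j+1$, and $G_i=e_i$ for those that enter after it. For any other CAV, choose a passage containing that time, and set $G_i=0$ before it and $G_i=e_i$ after it.

On this passage, $w=\dot e_i$ has integral zero. We construct a function $d$ with integral zero and $|d|\le|w|$, equal to $-w$ at the left end and to $w$ at the right end. We then set $\dot G_i=(w+d)/2$. This matches position and speed at both ends. Since $\dot G_i$ lies between 0 and $w$, it also preserves (1).

Put the left end at $s=0$. If $w(0)=0$, nothing is needed there. Otherwise, by symmetry, let $x=w(0)>0$. Let $\ell$ be the first time at which $w=x/2$, so that $\int_0^\ell\dot w^2\ge x^2/(4\ell)$. On $[0,\ell]$, define
$$d(s)=-\min\{w(s),\,x(1-4s/\ell)_+\}+\Lambda(s),$$
where $\Lambda$ is the symmetric tent on $[\ell/2,\ell]$ that makes the integral zero. The first term has area at most $x\ell/8$, so the tent has height at most $x/2$. Hence $|d|\le w$, and
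$$\int_0^\ell\dot d^2\le\int_0^\ell\dot w^2+6x^2/\ell\le25\int_0^\ell\dot w^2 .$$
Treat the right end in the same way, with the opposite sign, and set $d=0$ in between. The two intervals are disjoint because a zero of $w$ separates them. ∎

**Theorem 3.** *Suppose that Assumption 1 holds and every passage lasts at most $h$. Remove the control limits, and remove either the speed limits or the rear-end constraint. For every $k\ge6$, there is a centralized policy with preview $k$ that is feasible on every feasible schedule and satisfies*
$$J\le(1+Ce^{-ck})J^*,$$
*where $c$ and $C$ are absolute constants.*

**PROOF.** Let $P^N$ be the optimal plan with horizon $3N$, and let $J_N$ be its effort. By convexity, every feasible $X$ with that horizon satisfies
$$J(X)\ge J_N+J(X-P^N).\tag{16}$$
Let $e=P^{N+1}-P^N$ on horizon $3N$. By (16), $J(e)\le J_{N+1}-J_N$.

For $j\le N-1$, apply Lemma 4 to $P^N$ and the restriction of $P^{N+1}$. Let $X^{N,j}$ be $P^N+G$, continued by $P^{N+1}$ up to time $3N+3$. The other plan in the lemma has effort at least $J_N$. Hence (15), and (16) for horizon $3N+3$, give
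$$\sum_{l<j}E_l\le J(X^{N,j})-J_{N+1}\le C_0E_j.\tag{17}$$

We iterate this inequality by the classical hole-filling argument (Widman, 1971). With $q=C_0/(1+C_0)$, it gives $\sum_{l<j}E_l\le q\sum_{l\le j}E_l$. Consequently,
$$E_j\le q^{N-j-1}(J_{N+1}-J_N).\tag{18}$$

Let $\nu=\lfloor k/3\rfloor-1$. On $B_j$, the policy follows $X^{j+\nu,j}$. This requires data only up to time $3j+k$. The piece starts in the state of $P^{j+\nu}$ and ends in the state of $P^{j+\nu+1}$, so the pieces form a feasible plan.

Let $\Phi_N$ be the effort of following the policy until time $3(N-\nu)$ and then following $P^N$ until time $3N$. By (17) and (18),
$$\Phi_{N+1}-\Phi_N=J(X^{N,N-\nu})-J_N\le(1+C_0q^{\nu-1})(J_{N+1}-J_N).$$
Before the first entry, $\Phi_N=J_N=0$. For large $N$, $\Phi_N$ is the effort of the policy and $J_N=J^*$. Summing over $N$ completes the proof. ∎

## 4 Concluding Remarks and Discussion

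In this paper, we determined how far the coordination of a corridor can be improved by extending the preview. Under Assumptions 1–3, with a sufficiently small margin and a sufficiently large factor $K$, a preview of order $\epsilon^{-1/2}$ traversal times is necessary and sufficient to come within a factor $1+\epsilon$ of the optimal effort. Without control limits, a preview of order $\log(1/\epsilon)$ suffices under either kind of state constraint alone. Analyzing the speed limits and the rear-end constraint separately therefore misses their joint effect on the range of interaction.

The results have three limitations. First, they concern worst-case rates: the constants are not optimized, and we do not claim that the construction is typical of real traffic. Second, the schedule is given, so gains from changing crossing times or reducing travel time are not covered. Third, the model has one lane and conflict zones of zero length. It remains open whether the rate $k^{-2}$ can be attained without Assumption 3 when both state constraints are imposed and the control limits are removed.
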